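\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[Theorem]{Remark}

\renewcommand{\H}{\mathcal{H}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{The uniqueness threshold for sweeping processes with singular linear convolution memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We add to the integro-differential sweeping process of Volterra type the memory term $\int_0^t k(t-s)\dot x(s)\,ds$, where $k$ is a real function in $L^p$, $p>1$. This term describes Volterra kernels $\dot k$ that need not be integrable. We find a condition on the Laplace transform of $k$ that is necessary and sufficient for well-posedness over all uniformly prox-regular sets moving absolutely continuously. When it fails, two Lipschitz solutions appear for a segment moving in the plane, and also for the fixed cone of positive semidefinite $3\times3$ matrices with a bounded forcing term. For nonnegative nonincreasing $k$ the condition reads $\int_0 dt/(t(1+k(t)))=+\infty$, which excludes every Abel kernel. For the Volterra kernel $t^{-\alpha}\sin(1/t)$ with $1\le\alpha<2$, it reads $\alpha\le 3/2$.
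\end{abstract}

\section{Introduction}

Let $\H$ be a real Hilbert space and $I=[0,T]$. In Moreau's sweeping process \cite{Moreau}, a point of $\H$ is kept inside a moving set by a normal reaction. Integral terms entered this model in \cite{BGSW,CK}. Bouach, Haddad and Thibault \cite{BHT} proved existence and uniqueness for prox-regular sets and Volterra terms $\int_0^t g(t,s,x(s))\,ds$. Vilches \cite{V} recovered this result from enhanced Gronwall inequalities and a fixed point argument, estimated the dependence on all the data, and applied the theory to projected dynamical systems. In these works, and in later ones such as \cite{GTV,JNV}, the memory integral converges absolutely.

Here we ask how singular the memory can be. We study
\begin{equation}\label{SP}
\left\{
\begin{aligned}
\dot x(t)&\in -N_{C(t)}(x(t))+f(t,x(t))+\int_0^t g(t,s,x(s))\,ds+\int_0^t k(t-s)\frac{d}{ds}G(x(s))\,ds\quad\text{a.e. }t\in I,\\
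x(0)&=x_0\in C(0),
\end{aligned}\right.
\end{equation}
where $C$, $f$, $g$ are as in \cite{V}, the map $G\colon\H\to\H$ is Lipschitz, and $k\in L^p(I;\mathbb R)$ for some $p>1$. For smooth $k$, an integration by parts turns \eqref{SP} into the problem of \cite{V}, with the additional Volterra kernel $\dot k$. For general $k$, the last term includes Caputo derivatives of order less than one and conditionally convergent Volterra integrals.

We give a complete answer for linear memory, $G=\mathrm{Id}$. Put
\begin{equation}\label{Lambda}
K(\lambda):=\lambda\int_0^T e^{-\lambda t}k(t)\,dt,\qquad
\Lambda(R):=\sup\Big\{\sigma\ge1\colon \max_{|\omega|\le R}\Re K(\sigma+i\omega)\ge 1+\sigma\Big\},
\end{equation}
with $\sup\emptyset:=1$. One may think of $\Lambda(R)$ as the fastest growth rate that the memory can sustain at frequencies up to $R$. We prove that \eqref{SP} is well posed for all admissible $C$, $f$, $g$ if and only if
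\begin{equation}\label{O}\tag{$\mathcal O$}
\int_1^\infty\frac{dR}{R\,\Lambda(R)}=+\infty .
\end{equation}
No sign, monotonicity or smoothness is required of $k\in L^p$. If \eqref{O} fails, uniqueness is lost even for a projected dynamical system on one fixed convex cone of dimension six, the same cone for all kernels. The curvature of the cone is essential, because on a polyhedron that system has at most one solution for every $k$. For nonlinear $G$ we prove a sufficient condition. It agrees with \eqref{O} for the two families of kernels considered in Section \ref{sec-ex}.

The closest earlier results concern the equation $u+a*\mathcal Au\ni\phi$ with a monotone or accretive operator $\mathcal A$. Existence and uniqueness under various sufficient conditions on $a$ go back to Barbu \cite{Barbu}, Londen \cite{Londen}, Londen and Staffans \cite{LS}, Crandall and Nohel \cite{CN} and Gripenberg \cite{G1,G2}. The hypothesis of \cite{CN} corresponds to $k$ of bounded variation. As we recall it, Gripenberg's work already allows the variation of $\dot a$ on $[t,T]$ to grow like $\log(1/t)$, so we claim no novelty for uniqueness with a logarithmic kernel and a monotone operator. To our knowledge, the exact condition and the counterexamples are new for that equation too (Corollary \ref{abstract}). Stewart \cite{Stewart} found nonuniqueness in convolution complementarity problems whose kernel $a$ vanishes at the origin, whereas here $a(0)=1$. Sweeping processes in which a memory operator replaces the time derivative, as in \cite{BMP}, form a different class. Our uniqueness proof combines the classical use of Parseval's identity for Volterra equations (see \cite{GLS}) with an optimization over a free parameter in the spirit of Yudovich \cite{Y}.

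Section \ref{sec-prel} fixes the notation. In Section \ref{sec-gron} we prove a Gronwall inequality under \eqref{O} and show that it is false otherwise. Section \ref{sec-wp} deduces existence, uniqueness and continuous dependence, and Section \ref{sec-non} contains the counterexamples and the main equivalence. Section \ref{sec-ex} evaluates the condition for monotone and for oscillating kernels.

\section{Mathematical Preliminaries}\label{sec-prel}

We write $\mathbb B$ for the closed unit ball of $\H$, and $(k*u)(t):=\int_0^tk(t-s)u(s)\,ds$. For $w$ in the space $AC(I;\H)$ of absolutely continuous maps, we set
$$
w^*(t):=\max_{0\le s\le t}\|w(s)\|,\qquad \|w\|_{AC}:=\|w(0)\|+\|\dot w\|_1 .
$$
A \emph{modulus} is a nondecreasing function $\varpi\colon\mathbb R_+\to\mathbb R_+$ with $\varpi(0+)=0$. It is a \emph{H\"older modulus} if $\varpi(s)=O(s^\theta)$ as $s\to0$ for some $\theta>0$.

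The proximal normal cone to a closed set $S$ at $x$ is denoted by $N_S(x)$, and is empty if $x\notin S$. Given $\rho\in\,]0,+\infty]$, the set $S$ is \emph{$\rho$-uniformly prox-regular} if $\langle\nu,x'-x\rangle\le\frac{\|\nu\|}{2\rho}\|x'-x\|^2$ whenever $x,x'\in S$ and $\nu\in N_S(x)$. Closed convex sets have this property for every $\rho$. Adding two such inequalities gives
\begin{equation}\label{hypo}
\langle\nu_1-\nu_2,x_1-x_2\rangle\ge-\frac{\|\nu_1\|+\|\nu_2\|}{2\rho}\|x_1-x_2\|^2\qquad\text{for }\nu_i\in N_S(x_i).
\end{equation}

\emph{Throughout, $k\in L^p(I;\mathbb R)$ with $p>1$, and $k$ is extended by zero outside $I$.} We may assume $p\le2$, and we put $\vartheta:=1-1/p$. Laplace transforms are denoted by a hat, so $K(\lambda)=\lambda\hat k(\lambda)$. For $L>0$, the function $\Lambda_L$ is defined as $\Lambda$ in \eqref{Lambda}, with $L|K|$ in place of $\Re K$. Note that $\Lambda\le\Lambda_1$.

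For $|\omega|\le R$ one has $|K(\sigma+i\omega)|\le(\sigma+R)\int_0^Te^{-\sigma t}|k|\,dt=o(\sigma)$ as $\sigma\to\infty$. Hence $\Lambda$ and $\Lambda_L$ are finite and nondecreasing, and the suprema defining them are attained when they exceed $1$. By continuity,
\begin{equation}\label{line}
\Re K(\Lambda(R)+i\omega)\le1+\Lambda(R),\qquad L|K(\Lambda_L(R)+i\omega)|\le1+\Lambda_L(R)\qquad\text{for }|\omega|\le R.
\end{equation}

Let $\tilde k\in L^1(I)$ be the resolvent of $k$, that is, $\tilde k=k+k*\tilde k$ (see \cite[Chapter 2]{GLS}). Set $A:=1+\|\tilde k\|_1$ and $a(t):=1+\int_0^t\tilde k$. For absolutely continuous $w$ and integrable $q$,
\begin{equation}\label{res}
\dot w=k*\dot w-q\iff\dot w=-q-\tilde k*q\iff w=w(0)-a*q .
\end{equation}
Consequently, if $\beta\colon I\to\mathbb C$ is bounded and measurable, the equation
\begin{equation}\label{lin}
\dot w=k*\dot w-\beta w
\end{equation}
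is a linear Volterra equation with bounded kernel. It has a unique solution for each $w(0)\in\mathbb C$. The restriction of $w$ to $[0,t]$ depends only on the restriction of $\beta$ to $[0,t]$, and
\begin{equation}\label{lip}
\|\dot w\|_{L^\infty(0,t)}\le A\,\|\beta w\|_{L^\infty(0,t)} .
\end{equation}

\section{A sharp Gronwall inequality}\label{sec-gron}

In the following inequality, the low frequencies of the memory term are absorbed by an exponential weight. The high frequencies are controlled by the length of the trajectories.

\begin{Theorem}[Gronwall inequality for singular kernels]\label{Gron}
Let $L,V>0$, let $w,y\in AC(I;\H)$, and let $\varepsilon,c\colon I\to\mathbb R_+$ be integrable. Assume that $\|w\|_{AC},\|y\|_{AC},\|c\|_1\le V$, that $\|y(t)\|\le L\|w(t)\|$ on $I$, and that
\begin{equation}\label{ineq}
\frac12\frac{d}{dt}\|w(t)\|^2\le\varepsilon(t)+c(t)w^*(t)^2+\langle(k*\dot y)(t),w(t)\rangle\quad\text{for a.e. }t\in I.
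\end{equation}
Put $\Lambda_*:=\Lambda_L$. If $y=w$, the choice $\Lambda_*:=\Lambda$ is also allowed. Then:
\begin{itemize}
\item[(a)] There is $B$, depending only on $k,p,T,L,V$, such that for $0\le t_0\le t\le T$ and $R\ge1$,
$$
w^*(t)^2\le B\,e^{2\Lambda_*(R)(t-t_0)}\big(\|\varepsilon\|_1+w^*(t_0)+R^{-\vartheta}\big).
$$
\item[(b)] If $\Lambda_*$ satisfies \eqref{O}, then $w^*(T)\le\varpi(\|w(0)\|+\|\varepsilon\|_1)$ for a modulus $\varpi$ depending only on $k,p,T,L,V$. If $\Lambda_*(R)=O(\log R)$ as $R\to\infty$, one can take a H\"older modulus.
\end{itemize}
\end{Theorem}

\begin{proof}
(a) Fix $t_0<t$ and put $\sigma:=\Lambda_*(R)$ and $\tau:=t-t_0$. Let $W(s):=w(t_0+s)$ and $Y(s):=y(t_0+s)$ on $[0,\tau]$, and let both vanish elsewhere. Their distributional derivatives $dW$, $dY$ are measures of total variation at most $2V$. Put $Z:=k*dY\in L^1(\mathbb R_+;\H)$. For a.e. $s\in[0,\tau]$,
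$$
(k*\dot y)(t_0+s)=Z(s)+P(s),\qquad P(s):=\int_0^{t_0}k(t_0+s-\xi)\dot y(\xi)\,d\xi-k(s)y(t_0).
$$

\noindent\textbf{Claim 1:} $\big|\int_0^\tau e^{-2\sigma s}\langle P,W\rangle\,ds\big|\le 8LV\|k\|_1\,w^*(t_0)$.

\noindent\emph{Proof of Claim 1:} Let $k_1(s):=\int_0^sk$. A primitive of $P$ is
$$
Q(s):=\int_0^{t_0}k_1(t_0+s-\xi)\dot y(\xi)\,d\xi-k_1(s)y(t_0)=\int_0^{t_0}k(t_0+s-\xi)y(\xi)\,d\xi-k_1(t_0+s)y(0).
$$
Thus $\|Q\|_\infty\le2L\|k\|_1w^*(t_0)$. On $[0,\tau]$ the map $e^{-2\sigma s}W(s)$ is bounded by $V$ and has variation at most $2V$. An integration by parts proves the claim.

\smallskip
\noindent\textbf{Claim 2:} There is $B_1=B_1(k,p,V)$ such that
$$
\int_0^\tau e^{-2\sigma s}\langle Z,W\rangle\,ds\le(1+\sigma)\int_0^\tau e^{-2\sigma s}\|W\|^2ds+B_1R^{-\vartheta}.
$$
\emph{Proof of Claim 2:} We work in the complexification of $\H$ and write $\lambda=\sigma+i\omega$. Then $\hat Z=K\hat Y$ and $\|\hat Y(\lambda)\|,\|\hat W(\lambda)\|\le2V/|\lambda|$. By the inequalities of H\"older and Hausdorff--Young, the latter applied to the scalar function $e^{-\sigma s}k(s)$,
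$$
\int_{|\omega|>R}|K|\,\|\hat Y\|\,\|\hat W\|\,d\omega\le4V^2\int_{|\omega|>R}\frac{|\hat k(\sigma+i\omega)|}{|\omega|}\,d\omega\le B_1R^{-\vartheta}.
$$
The correlation of $e^{-\sigma s}Z\in L^1$ and $e^{-\sigma s}W\in L^1\cap L^\infty$ is continuous and integrable, and by the last bound its Fourier transform is integrable. Fourier inversion at the origin gives
$$
\int_0^\tau e^{-2\sigma s}\langle Z,W\rangle\,ds=\frac1{2\pi}\int_{\mathbb R}\Re\langle K(\lambda)\hat Y(\lambda),\hat W(\lambda)\rangle\,d\omega .
$$
Let $|\omega|\le R$ and use \eqref{line}. If $y=w$ and $\Lambda_*=\Lambda$, the integrand is at most $(1+\sigma)\|\hat W\|^2$. If $\Lambda_*=\Lambda_L$, it is at most $(1+\sigma)L^{-1}\|\hat Y\|\,\|\hat W\|$. In both cases the claim follows from the Cauchy--Schwarz inequality, Plancherel's theorem and $\|Y\|\le L\|W\|$.

\smallskip
Now put $E:=\|\varepsilon\|_1+w^*(t_0)+R^{-\vartheta}$ and $m(s):=e^{-2\sigma(s-t_0)}w^*(s)^2$. Note that $w^*(t_0)^2\le VE$. We multiply \eqref{ineq} at time $s$ by $e^{-2\sigma(s-t_0)}$ and integrate over $[t_0,t]$. The term $\sigma\int_0^\tau e^{-2\sigma s}\|W\|^2ds$ appears on both sides and cancels, leaving
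$$
\tfrac12e^{-2\sigma(t-t_0)}\|w(t)\|^2\le B_2E+\int_{t_0}^t(1+c(s))m(s)\,ds,
$$
with $B_2=B_2(k,p,L,V)$. The right-hand side is nondecreasing in $t$. Hence $m(t)\le(2B_2+V)E+2\int_{t_0}^t(1+c)m$, and (a) follows from the classical Gronwall inequality.

(b) Set
$$
d_n:=\exp(-8^n),\qquad \tau_n:=\frac{8^n}{4\Lambda_*(d_n^{-1/\vartheta})}.
$$
Let $n$ be so large that $3Bd_n^{1/4}\le1$. If $\|\varepsilon\|_1\le d_n$, $w^*(t_0)\le d_n$ and $t-t_0\le\tau_n$, then (a) with $R=d_n^{-1/\vartheta}$ gives
$$
w^*(t)^2\le3Bd_n^{1/2}\le d_n^{1/4}=d_{n-1}^2 .
$$
The integral of $1/(R\Lambda_*(R))$ between $d_n^{-1/\vartheta}$ and $d_{n+1}^{-1/\vartheta}$ is at most $28\tau_n/\vartheta$, so \eqref{O} yields $\sum\tau_n=+\infty$. For each large $j$ we can therefore choose $N$ with $\tau_{j+1}+\dots+\tau_N\ge T$. Applying the previous step for $n=N,\dots,j+1$, we find that $\|w(0)\|+\|\varepsilon\|_1\le d_N$ implies $w^*(T)\le d_j$. Since always $w^*(T)\le V$, this provides the modulus.

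If $\Lambda_*(R)=O(\log R)$, then $\inf\tau_n>0$, so $N-j$ can be taken equal to a constant $J$. This gives a H\"older modulus with exponent $8^{-J-1}$.
\end{proof}

We turn to the converse. If $\Re\beta\ge0$, every solution of \eqref{lin} satisfies \eqref{ineq} in $\mathbb C=\mathbb R^2$ with $y=w$ and $\varepsilon=c=0$. We shall use $\beta$ as a control that drives $w$ away from zero, by making it rotate at high frequencies first and at lower ones later. The difficulty is that, at each change of frequency, the accumulated memory might cancel the new growing mode. A short optional kick prevents this.

For $n\ge1$ put
$$
R_n:=\exp(2^n),\qquad\sigma_n:=\Lambda(R_n),\qquad\delta_n:=R_n^{-6},\qquad\ell_n:=\delta_n+\frac{12\cdot2^n}{\sigma_n}.
$$
Thus $\delta_{n-1}=R_n^{-3}$. Suppose that $\Lambda$ is unbounded. For large $n$ we can choose $\lambda_n=\sigma_n+i\omega_n$ with $|\omega_n|\le R_n$ such that
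$$
\beta_n:=K(\lambda_n)-\lambda_n\quad\text{satisfies}\quad\Re\beta_n\ge1 .
$$
Since $\sigma_n\to\infty$, we have $|\hat k(\lambda_n)|\le1/2$ for large $n$. Then $\sigma_n\le|K(\lambda_n)|\le|\lambda_n|/2$, and therefore
\begin{equation}\label{sizes}
|\lambda_n|\le2R_n,\qquad|\beta_n|\le3R_n .
\end{equation}

\begin{Lemma}\label{stages}
Assume that $\Lambda$ is unbounded. There are constants $n_0$ and $A_0$ with the following property. If $N>m\ge n_0$ and $\ell_{m+1}+\dots+\ell_N<T$, then there exist times $0=t_N<\dots<t_m<T$ with $t_{n-1}-t_n\le\ell_n$, and numbers $\chi_n\in\{0,1\}$, such that the solution of \eqref{lin} with $w(0)=\delta_N$ and
$$
\beta:=\beta_n+\chi_n\mathbf 1_{[t_n,\,t_n+\delta_n/8]}\ \text{ on }[t_n,t_{n-1}[\quad(m<n\le N),\qquad\beta:=1\ \text{ on }[t_m,T]
$$
satisfies $|w(t_n)|=w^*(t_n)=\delta_n$ for $m\le n\le N$, and $|\dot w|+|\beta|^2|w|\le A_0$ a.e. on $I$.
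\end{Lemma}

\begin{proof}
Choose $n_0$ so that, for $n\ge n_0$, the bounds \eqref{sizes} hold and
$$
R_n>32,\qquad R_n^2\ge4A,\qquad R_n^2\ge1+2\|k\|_1(1+R_n).
$$
We argue by descending induction. Let $m<n\le N$ and suppose that $w$ has been constructed on $[0,t_n]$. Then $t_n+\ell_n<T$. Put $\eta:=\delta_n/8$ and continue $w$ to $[t_n,T]$ with $\beta=\beta_n+\chi_n\mathbf 1_{[t_n,t_n+\eta]}$, where $\chi_n$ is chosen below. We must show that $|w|$ reaches $\delta_{n-1}$ by the time $t_n+\ell_n$.

Until that level is reached, we have $|\beta w|\le4R_j\delta_{j-1}=4R_j^{-2}\le1/A$ during each stage $j\ge n$. Hence $|\dot w|\le1$ up to that moment, by \eqref{lip}. In particular, the level is not reached on $[t_n,t_n+\eta]$. On this interval
$$
|e^{-\lambda_n(s-t_n)}w(s)-w(t_n)|\le\eta+|\lambda_n|\eta\delta_n\le\delta_n/4 .
$$
So, for either value of $\chi_n$,
\begin{equation}\label{kick}
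\Big|\int_{t_n}^{t_n+\eta}e^{-\lambda_n(s-t_n)}w(s)\,ds\Big|\ge\frac34\eta\delta_n .
\end{equation}

To measure the amplitude of the growing mode, define
$$
\psi(s):=\int_s^\infty e^{-\lambda_n(\xi-s)}k(\xi)\,d\xi,\qquad\Phi:=(1-\hat k(\lambda_n))w+\psi*\dot w .
$$
Since $\psi(0)=\hat k(\lambda_n)$ and $\dot\psi=\lambda_n\psi-k$, we obtain
\begin{equation}\label{Phi}
\dot\Phi=\dot w-k*\dot w+\lambda_n\,\psi*\dot w=\lambda_n\Phi+(\beta_n-\beta)w .
\end{equation}
An integration by parts gives $\Phi=w-w(0)\psi+\dot\psi*w$. Both $\|\psi\|_\infty$ and $\|\psi\|_1$ are at most $\|k\|_1$, because $\sigma_n\ge1$. Hence
\begin{equation}\label{Phibound}
|\Phi(t)|\le\big(1+2\|k\|_1+|\lambda_n|\,\|k\|_1\big)w^*(t)\le R_n^2\,w^*(t).
\end{equation}

The value $\Phi(t_n)$ does not depend on $\chi_n$. Take $\chi_n:=0$ if $|\Phi(t_n)|\ge\eta\delta_n/4$, and $\chi_n:=1$ otherwise. By \eqref{Phi} and \eqref{kick}, for $t\ge t_n+\eta$,
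$$
e^{-\sigma_n(t-t_n)}|\Phi(t)|=\Big|\Phi(t_n)-\chi_n\int_{t_n}^{t_n+\eta}e^{-\lambda_n(s-t_n)}w(s)\,ds\Big|\ge\frac{\eta\delta_n}4=\frac{R_n^{-12}}{32}.
$$
As $e^{\sigma_n\ell_n}\ge R_n^{12}$, it follows that $|\Phi(t_n+\ell_n)|\ge1/32$. By \eqref{Phibound}, $w^*(t_n+\ell_n)\ge R_n^{-2}/32>\delta_{n-1}$. We let $t_{n-1}$ be the first time at which $|w|=\delta_{n-1}$. This completes the induction.

Finally, $|\beta|^2|w|\le16R_n^2\delta_{n-1}\le1$ on $[t_n,t_{n-1}[$. Thus $|\beta w|\le|\beta|^2|w|\le1+|w|$ on all of $I$. By \eqref{lip}, $|\dot w|\le A(1+w^*)$ a.e., and the classical Gronwall inequality provides $A_0$.
\end{proof}

\begin{Theorem}[Optimality]\label{converse}
Assume that $\Lambda$ does not satisfy \eqref{O}. Then there are a measurable $\beta\colon I\to\mathbb C$ with $\Re\beta\ge1$ and a Lipschitz solution $w$ of \eqref{lin} such that $w(0)=0$, the function $|\beta|^2|w|$ is essentially bounded, and $w$ does not vanish identically on any interval $[0,t]$, $t>0$.
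\end{Theorem}

\begin{proof}
We have $\int_{R_{n-1}}^{R_n}dR/(R\Lambda(R))\ge2^{n-1}/\sigma_n$. Hence $\Lambda$ is unbounded and $\sum\ell_n<+\infty$. Fix $m\ge n_0$ with $\sum_{n>m}\ell_n<T$. For each $N>m$, let $w^N$, $\beta^N$, $t_n^N$, $\chi_n^N$ be given by Lemma \ref{stages}.

By the Arzel\`a--Ascoli theorem and a diagonal argument, there is a subsequence along which $w^N\to w$ uniformly and, for each $n$, $t_n^N\to t_n$ and $\chi_n^N$ is eventually constant. We have $t_n\le\sum_{j>n}\ell_j\to0$. Therefore $\beta^N(t)$ is eventually constant for every $t>0$ other than the points $t_n$ and $t_n+\delta_n/8$. Call its limit $\beta(t)$.

Then $\Re\beta\ge1$, $|\beta|^2|w|\le A_0$, and $\beta^Nw^N\to\beta w$ boundedly a.e. Passing to the limit in $w^N=\delta_N-a*(\beta^Nw^N)$ and using \eqref{res}, we see that the Lipschitz function $w$ solves \eqref{lin} with $w(0)=0$. Moreover, $|w(t_n)|=\delta_n>0$ for all $n\ge m$.
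\end{proof}

\section{Integro-differential sweeping process with singular memory}\label{sec-wp}

We now apply Theorem \ref{Gron} to \eqref{SP}. Solutions are always understood to be absolutely continuous.

\paragraph{Assumptions on the data:} The first three are those of \cite{V}. Let $D:=\{(t,s)\in I^2\colon s\le t\}$.
\begin{itemize}
\item[$(\mathcal H_C)$] The sets $C(t)$ are nonempty, closed and $\rho$-uniformly prox-regular. For some $v\in AC(I;\mathbb R)$, one has $C(t)\subset C(s)+|v(t)-v(s)|\mathbb B$ for all $s,t\in I$.
\item[$(\mathcal H^f)$] The map $f$ is measurable in $t$, and $\|f(t,x)\|\le\gamma_1(t)(1+\|x\|)$ with $\gamma_1\in L^1(I)$. For each $r>0$, the map $f(t,\cdot)$ is $\mu_r(t)$-Lipschitz on $r\mathbb B$, with $\mu_r\in L^1(I)$.
\item[$(\mathcal H^g)$] The map $g$ is measurable in $(t,s)$, and $\|g(t,s,x)\|\le\gamma_2(t,s)(1+\|x\|)$ with $\gamma_2\in L^1(D)$. For each $r>0$ and $(t,s)\in D$, the map $g(t,s,\cdot)$ is $\mu_r(t)$-Lipschitz on $r\mathbb B$.
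\item[$(\mathcal H^k)$] Either $G=\mathrm{Id}$, $L=1$ and $\Lambda_*:=\Lambda$ satisfies \eqref{O}, or $G$ is $L$-Lipschitz and $\Lambda_*:=\Lambda_L$ satisfies \eqref{O}.
\end{itemize}

We rely on two known results. The first is \cite[Proposition 1]{ET}. The second is \cite[Theorem 4.1]{V}; see also \cite{BHT}.

\begin{Lemma}\label{known}
Assume $(\mathcal H_C)$ and let $x_0\in C(0)$.
\begin{itemize}
\item[(a)] For $h\in L^1(I;\H)$, the problem $\dot x\in-N_{C(t)}(x)+h$, $x(0)=x_0$, has exactly one solution, and $\|\dot x-h\|\le\|h\|+|\dot v|$ a.e.
\item[(b)] If $(\mathcal H^f)$ and $(\mathcal H^g)$ hold and $k=0$, then \eqref{SP} has exactly one solution.
\end{itemize}
\end{Lemma}

Denote by $\mathcal R(x)(t)$ the sum of the last three terms of the inclusion in \eqref{SP}. To describe the dependence on the data, we take $z\in AC(I;\H)$ and $u\in L^1(I;\H)$ and consider
\begin{equation}\label{pert}
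\dot x(t)\in-N_{C(t)+z(t)}(x(t))+\mathcal R(x)(t)+u(t)\quad\text{a.e. }t\in I.
\end{equation}
A change of $f$, $g$ or $k$, evaluated along a solution, is a particular case of $u$.

\begin{Theorem}\label{WP}
Assume $(\mathcal H_C)$, $(\mathcal H^f)$, $(\mathcal H^g)$ and $(\mathcal H^k)$. Then \eqref{SP} has exactly one solution for each $x_0\in C(0)$.

Moreover, for every $r_0>0$ there is a modulus $\varpi$ with the following property. If $(x_i,z_i,u_i)$, $i=1,2$, satisfy \eqref{pert} and $\|x_i(0)\|+\|z_i\|_{AC}+\|u_i\|_1\le r_0$, then
\begin{equation}\label{dep}
\|x_1-x_2\|_\infty\le\varpi\big(\|x_1(0)-x_2(0)\|+\|z_1-z_2\|_\infty+\|u_1-u_2\|_1\big).
\end{equation}
The modulus depends on $C$ only through $\rho$ and a bound for $\|\dot v\|_1$. If $\Lambda_*(R)=O(\log R)$, one can take a H\"older modulus.
\end{Theorem}

\begin{proof}
\textbf{Claim 1:} There is $r$ such that every solution of \eqref{pert} with $\|x(0)\|+\|z\|_{AC}+\|u\|_1\le r_0$ satisfies $\|x\|_{AC}\le r$ and $\|\mathcal R(x)+u\|_1\le r$. The same $r$ serves for all kernels within $L^1$-distance $1/(8L)$ of $k$.

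\noindent\emph{Proof of Claim 1:} Put $h:=\mathcal R(x)+u$ and $\gamma(t):=\gamma_1(t)+\int_0^t\gamma_2(t,s)\,ds$. Lemma \ref{known}(a), applied to $C+z$, gives $\|\dot x\|\le2\|h\|+|\dot v|+\|\dot z\|$. Also,
$$
\|h(t)\|\le\gamma(t)\Big(1+r_0+\int_0^t\|\dot x\|\Big)+L\,(|k|*\|\dot x\|)(t)+\|u(t)\| .
$$
Choose $\lambda>0$ with $2L\int_0^Te^{-\lambda t}|k|\,dt\le1/4$. For the nearby kernels this quantity is at most $1/2$. The function $\varphi(t):=\int_0^te^{-\lambda s}\|\dot x(s)\|\,ds$ then satisfies
$$
\varphi(t)\le2(1+r_0)\|\gamma\|_1+2r_0+\|\dot v\|_1+2\int_0^t\gamma\varphi+\tfrac12\varphi(t).
$$
The classical Gronwall inequality bounds $\|\dot x\|_1$, and hence $\|h\|_1$.

\smallskip
\noindent\textbf{Claim 2:} Estimate \eqref{dep} holds. In particular, \eqref{SP} has at most one solution.

\noindent\emph{Proof of Claim 2:} Put $w:=x_1-x_2$, $y:=G(x_1)-G(x_2)$ and $\zeta:=z_1-z_2$. Let
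$$
\nu_i:=\mathcal R(x_i)+u_i-\dot x_i\in N_{C(t)}(x_i-z_i),\qquad\nu:=\|\nu_1\|+\|\nu_2\| .
$$
Claim 1 gives $\|\nu\|_1\le4r$, $\|w\|_{AC}\le2r$ and $\|y\|_{AC}\le2Lr$. By \eqref{hypo},
$$
-\langle\nu_1-\nu_2,w\rangle\le\nu\|\zeta\|+\frac\nu\rho\big(\|w\|^2+\|\zeta\|^2\big).
$$
So \eqref{ineq} holds with
$$
c:=\frac\nu\rho+(1+T)\mu_r,\qquad\varepsilon:=\nu\Big(\|\zeta\|+\frac{\|\zeta\|^2}\rho\Big)+2r\|u_1-u_2\| .
$$
Since $\|\zeta\|_\infty\le2r_0$, Theorem \ref{Gron}(b) proves the claim and the assertions on $\varpi$.

\smallskip
\noindent\textbf{Claim 3:} Problem \eqref{SP} has a solution.

\noindent\emph{Proof of Claim 3:} Take $k_n\in C_c^\infty(]0,T[)$ with $k_n\to k$ in $L^1$. If $x(0)=x_0$, then
$$
\Big(k_n*\frac{d}{dt}G(x)\Big)(t)=\int_0^t\dot k_n(t-s)\big(G(x(s))-G(x_0)\big)\,ds,
$$
and this integrand satisfies $(\mathcal H^g)$, with constants depending on $n$. By Lemma \ref{known}(b), problem \eqref{SP} with kernel $k_n$ has a solution $x_n$. By Claim 1, the norms $\|x_n\|_{AC}$ are bounded. Hence $x_n$ solves \eqref{pert} for the kernel $k$, with $z=0$ and $u_n:=(k_n-k)*\frac d{dt}G(x_n)\to0$ in $L^1$. By Claim 2, $(x_n)$ is uniformly Cauchy.

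For maps $x,x'$ starting at $x_0$ with $\|x\|_{AC},\|x'\|_{AC}\le r'$, and for every $j$, the last identity yields
\begin{equation}\label{cont}
\|\mathcal R(x)-\mathcal R(x')\|_1\le\big((1+T)\|\mu_{r'}\|_1+LT\|\dot k_j\|_1\big)\|x-x'\|_\infty+2Lr'\|k-k_j\|_1 .
\end{equation}
Thus $h_n:=\mathcal R(x_n)+u_n$ converges in $L^1$ to some $h$. Let $x$ be the solution associated with $h$ by Lemma \ref{known}(a). By \eqref{hypo},
$$
\frac12\frac d{dt}\|x_n-x\|^2\le\frac{\|h_n\|+\|h\|+2|\dot v|}{2\rho}\|x_n-x\|^2+\|h_n-h\|\,\|x_n-x\|,
$$
so $x_n\to x$ uniformly. A second application of \eqref{cont} gives $h=\mathcal R(x)$. Therefore $x$ solves \eqref{SP}.
\end{proof}

\section{Nonuniqueness and projected dynamical systems}\label{sec-non}

Let $C$ be a fixed closed convex set and $F\in L^1(I;\H)$. In analogy with \cite[Section 6]{V}, we consider the projected dynamical system
\begin{equation}\label{PDS}
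\dot x=\operatorname{proj}_{T_C(x)}\big(F+k*\dot x\big),\qquad x(t)\in C,\qquad x(0)=x_0,
\end{equation}
where $T_C$ is the tangent cone. It has the same solutions as
\begin{equation}\label{fixed}
\dot x\in-N_C(x)+F+k*\dot x,\qquad x(0)=x_0 .
\end{equation}
Indeed, an absolutely continuous curve in $C$ satisfies $\pm\dot x\in T_C(x)$ a.e., so $\dot x$ is orthogonal to $N_C(x)$. The equivalence then follows from Moreau's decomposition along the polar cones $T_C(x)$ and $N_C(x)$. In the terminology of \cite{V}, every solution of \eqref{fixed} is slow.

Let $\mathbb S^3$ be the space of real symmetric $3\times3$ matrices with the trace inner product, and let $\mathbb S^3_+$ be the cone of positive semidefinite matrices. The following is our main result.

\begin{Theorem}\label{main}
Let $k\in L^p(I;\mathbb R)$ with $p>1$, and let $G=\mathrm{Id}$. The following are equivalent.
\begin{itemize}
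\item[(a)] The function $\Lambda$ satisfies \eqref{O}.
\item[(b)] In every Hilbert space, for all data satisfying $(\mathcal H_C)$, $(\mathcal H^f)$, $(\mathcal H^g)$ and every $x_0\in C(0)$, problem \eqref{SP} has exactly one solution.
\item[(c)] For every Lipschitz curve $w\colon I\to\mathbb R^2$ with $w(0)=0$, problem \eqref{SP} with the moving segment $C(t)=[0,w(t)]$, $f=g=0$ and $x_0=0$ has no nonzero Lipschitz solution.
\item[(d)] For every $F\in L^\infty(I;\mathbb S^3)$, problem \eqref{PDS} with $C=\mathbb S^3_+$ and $x_0=0$ has at most one Lipschitz solution.
\end{itemize}
When they hold, the solution depends continuously on the data in the sense of \eqref{dep}.
\end{Theorem}

\begin{proof}
By Theorem \ref{WP}, (a) implies (b) and \eqref{dep}. Clearly (b) implies (c) and (d). Suppose that (a) fails, and take $w$ and $\beta$ from Theorem \ref{converse}. Identify $\mathbb C$ with $\mathbb R^2$, and put $q:=\beta w$ and $b:=\Re\beta\ge1$. Then
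\begin{equation}\label{wq}
\dot w=k*\dot w-q,\qquad\langle q,w\rangle=b|w|^2 .
\end{equation}

\noindent\textbf{Claim 1:} Assertion (c) fails.

\noindent\emph{Proof of Claim 1:} For $\theta\in[0,1]$ we have $\langle q,\theta w-w\rangle\le0$. So $q(t)$ is normal to $[0,w(t)]$ at $w(t)$, and $w$ itself is a nonzero Lipschitz solution.

\smallskip
\noindent\textbf{Claim 2:} Assertion (d) fails.

\noindent\emph{Proof of Claim 2:} Regard $w$ and $q$ as vectors of $\mathbb R^2\times\{0\}\subset\mathbb R^3$. Let $e:=(0,0,1)$ and $J(\xi):=\xi\otimes e+e\otimes\xi$. Where $w\ne0$, define
$$
S:=\frac{w\otimes w}{|w|}+|w|\,e\otimes e,\qquad P:=\frac{q\otimes q}{b|w|}+b|w|\,e\otimes e .
$$
Where $w=0$, and hence $q=0$, set $S=P=0$. The matrix $S$ is a positively homogeneous function of $w$ of degree one, smooth away from the origin, so $t\mapsto S(t)$ is Lipschitz. Moreover, $\|P\|\le2|\beta|^2|w|$ is essentially bounded. Therefore
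$$
F:=\dot S-k*\dot S-P\in L^\infty(I;\mathbb S^3).
$$

Put $X_\pm:=S\pm J(w)$ and $Y_\pm:=P\mp J(q)$. These matrices vanish where $w=0$. Elsewhere,
$$
X_\pm=\frac{(w\pm|w|e)\otimes(w\pm|w|e)}{|w|},\qquad Y_\pm=\frac{(q\mp b|w|e)\otimes(q\mp b|w|e)}{b|w|}.
$$
Thus $X_\pm,Y_\pm\in\mathbb S^3_+$. By \eqref{wq}, the vectors $w\pm|w|e$ and $q\mp b|w|e$ are orthogonal, so $\langle X_\pm,Y_\pm\rangle=0$. For every $X\in\mathbb S^3_+$ we get $\langle-Y_\pm,X-X_\pm\rangle=-\langle Y_\pm,X\rangle\le0$. This means that $Y_\pm\in-N_{\mathbb S^3_+}(X_\pm)$. Finally, by \eqref{wq},
$$
\dot X_\pm-k*\dot X_\pm=\dot S-k*\dot S\mp J(q)=F+Y_\pm .
$$
Hence $X_+$ and $X_-$ are Lipschitz solutions of \eqref{fixed} starting at $0$. They are distinct because $X_+-X_-=2J(w)$.
\end{proof}

\begin{remark}\label{poly}
The cone in (d) cannot be replaced by a polyhedron. Let $C\subset\mathbb R^d$ be a convex polyhedron with nonempty interior. By \cite{DI}, there is $\ell$ such that any two solutions of $\dot x_i\in-N_C(x_i)+h_i$ with the same initial value satisfy
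$$
(x_1-x_2)^*(t)\le\ell\max_{s\le t}\Big\|\int_0^s(h_1-h_2)\Big\| .
$$
For the difference $w$ of two solutions of \eqref{fixed}, this gives $w^*\le\ell\,|k|*w^*$. Hence $w=0$, whatever the integrable kernel $k$.
\end{remark}

The same arguments settle uniqueness for the classical equation mentioned in the introduction.

\begin{corollary}\label{abstract}
Let $a\in W^{1,p}(I;\mathbb R)$ with $p>1$ and $a(0)=1$, and let $k\in L^p$ solve $k+\dot a*k=\dot a$. Consider the problem
$$
u+a*\nu=\phi,\qquad\nu\in L^1(I;\H),\qquad\nu(t)\in\mathcal A(u(t))\ \text{ a.e.}
$$
It has at most one solution $u$ for every Hilbert space $\H$, every maximal monotone operator $\mathcal A$ and every continuous $\phi$ if and only if \eqref{O} holds.
\end{corollary}

\begin{proof}
Here $\tilde k=\dot a$. By \eqref{res} and monotonicity, the difference $w$ of two solutions satisfies $w(0)=0$ and \eqref{ineq} with $y=w$ and $\varepsilon=c=0$. Under \eqref{O} it vanishes, by Theorem \ref{Gron}. If \eqref{O} fails, then \eqref{res} shows that $X_\pm$ are two solutions for $\mathcal A=N_{\mathbb S^3_+}$ and $\phi=a*F$, with $\nu=-Y_\pm$.
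\end{proof}

\section{Two families of kernels}\label{sec-ex}

\subsection{Monotone kernels}

\begin{proposition}\label{mono}
Let $k\in L^p(I)$, $p>1$, be nonnegative and nonincreasing. If
\begin{equation}\label{osg}
\int_0^T\frac{dt}{t\,(1+k(t))}=+\infty,
\end{equation}
then $\Lambda$ and all the functions $\Lambda_L$ satisfy \eqref{O}, so Theorem \ref{WP} applies to every Lipschitz $G$. Otherwise $\Lambda$ does not satisfy \eqref{O}, and the four assertions of Theorem \ref{main} are false.
\end{proposition}

\begin{proof}
After a change on a null set, $k(t)=\mu(]t,T])$ for a positive measure $\mu$ on $]0,T]$. Fubini's theorem gives $K(\lambda)=\int(1-e^{-\lambda t})\,d\mu(t)$. For $0<s<T$ it follows that
$$
|K(\lambda)|\le|\lambda|\int_{]0,s]}t\,d\mu+2k(s)\le|\lambda|\int_0^sk+2k(s)\le|\lambda|\,\|k\|_p\,s^\vartheta+2k(s).
$$
We take $s=R^{-1/\vartheta}$ and use $|\lambda|\le\sigma+R$. For large $R$ this yields
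\begin{equation}\label{up}
\Lambda_L(R)\le1+2L\|k\|_p+4L\,k(R^{-1/\vartheta}).
\end{equation}
On the other hand, for every $\sigma\ge1$,
$$
\frac1R\int_0^R\Re K(\sigma+i\omega)\,d\omega=\int\Big(1-e^{-\sigma t}\frac{\sin Rt}{Rt}\Big)d\mu(t)\ge\frac12k(2/R).
$$
Consequently,
\begin{equation}\label{low}
\Lambda(R)\ge\max\big\{1,\tfrac12k(2/R)-1\big\}\ge\tfrac15\big(1+k(2/R)\big).
\end{equation}
The substitutions $t=R^{-1/\vartheta}$ and $t=2/R$ in \eqref{O} finish the proof.
\end{proof}

Thus uniqueness can fail for every Abel kernel $k(t)=ct^{-\alpha}$, however small $c>0$ and $\alpha\in\,]0,1[$ may be. The kernel $k(t)=(\log(T/t))^\gamma$, $\gamma>0$, satisfies \eqref{osg} exactly when $\gamma\le1$. The kernel $\log(1/t)\log\log(1/t)$, with $T\le1/e$, satisfies it as well.

For $k=0$, the solution is a locally Lipschitz function of $x_0$ by \cite[Theorem 5.2]{V}. We now show that such an estimate is lost before uniqueness is.

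\begin{proposition}
Let $k(t)=b\log(T/t)$ with $bT\ge37$, and let $G=\mathrm{Id}$. Then \eqref{dep} holds with a H\"older modulus. However, a H\"older modulus that is uniform in $C$, as in Theorem \ref{WP}, has exponent at most $2^{-\lfloor bT/37\rfloor}$. This is so even for segments in $\mathbb R^2$, with $f=g=0$, when only $x_0$ varies.
\end{proposition}

\begin{proof}
The first assertion follows from \eqref{up} and Theorem \ref{WP}. By \eqref{low}, for large $n$ we have $\sigma_n\ge b2^n/3$, and so $\ell_n<37/b$. Put $j:=\lfloor bT/37\rfloor$. For large $N$, Lemma \ref{stages} applies with $m=N-j$ and provides an $A_0$-Lipschitz curve $w$. As in the proof of Theorem \ref{main}, both $0$ and $w$ are solutions for $C(t)=[0,w(t)]$. Their initial distance is $\delta_N\to0$, and their distance at time $t_m$ is $\delta_{N-j}=(\delta_N)^{2^{-j}}$.
\end{proof}

\subsection{Oscillating kernels}

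Our last example has exactly the form considered in \cite{V}, except that the integral is improper. For $1\le\alpha<2$ put $\kappa(t):=t^{-\alpha}\sin(1/t)$, and consider
\begin{equation}\label{osc}
\dot x(t)\in-N_{C(t)}(x(t))+f(t,x(t))+\lim_{\epsilon\downarrow0}\int_0^{t-\epsilon}\kappa(t-s)G(x(s))\,ds,\qquad x(0)=x_0\in C(0).
\end{equation}

\begin{proposition}
If $1\le\alpha\le3/2$, then \eqref{osc} has exactly one solution whenever $(\mathcal H_C)$ and $(\mathcal H^f)$ hold and $G$ is Lipschitz. If $3/2<\alpha<2$, then \eqref{osc} has two distinct Lipschitz solutions for $C(t)\equiv\mathbb S^3_+$, $G=\mathrm{Id}$, $x_0=0$ and some bounded $f=F(t)$.
\end{proposition}

\begin{proof}
The improper integral $k(t):=\int_0^t\kappa$ defines a continuous function with $k(0)=0$. By an integration by parts, the limit in \eqref{osc} exists and equals $k(t)G(x_0)+(k*\frac d{dt}G(x))(t)$. So \eqref{osc} is a case of \eqref{SP}, with $k(t)G(x_0)$ added to $f$. Moreover, $K(\lambda)=\int_0^\infty e^{-\lambda t}\kappa(t)\,dt+O(1)$ uniformly for $\Re\lambda\ge1$.

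Let $\mathsf K_\nu$ be the modified Bessel function of the second kind. For $\Re\lambda>0$ and $\Re b>0$, one has \cite[3.471.9]{GR}
$$
\int_0^\infty t^{-\alpha}e^{-\lambda t-b/t}\,dt=2\big(\sqrt\lambda/\sqrt b\big)^{\alpha-1}\,\mathsf K_{\alpha-1}\big(2\sqrt b\sqrt\lambda\big).
$$
The left-hand side equals $-b^{-1}\int_0^\infty\frac d{dt}(t^{2-\alpha}e^{-\lambda t})\,e^{-b/t}dt$. By dominated convergence, the formula extends to the improper integrals with $b=\pm i$. We also have
$$
\mathsf K_\nu(\zeta)=\sqrt{\pi/(2\zeta)}\;e^{-\zeta}\big(1+O(1/|\zeta|)\big)\qquad\text{for }\Re\zeta\ge0,\ |\zeta|\ge2,
$$
by \cite[8.451.6]{GR}. Put $\gamma:=(2\alpha-3)/4<1/4$ and $\zeta_\pm:=2e^{\pm i\pi/4}\sqrt\lambda$, so that $\Re\zeta_\pm\ge0$. We obtain nonzero constants $c_\pm$ such that
$$
K(\lambda)=\lambda^\gamma\big(c_+e^{-\zeta_+}+c_-e^{-\zeta_-}\big)+O(1)\qquad\text{for }\Re\lambda\ge1 .
$$

If $\alpha\le3/2$, then $\gamma\le0$ and $K$ is bounded on this half-plane. Hence each $\Lambda_L$ is bounded, and Theorem \ref{WP} applies.

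If $\alpha>3/2$, take $\lambda=\sigma+i\omega$ with $\sigma:=R^{\gamma/2}$ and $R/2\le\omega\le R$. As $R\to\infty$, we have $\zeta_+=2i\sqrt\omega+o(1)$ and $\zeta_-=2\sqrt\omega+o(1)$, uniformly in $\omega$. Therefore
$$
K(\sigma+i\omega)=\omega^\gamma\big(c_+e^{i\pi\gamma/2}e^{-2i\sqrt\omega}+o(1)\big).
$$
For large $R$ the phase $2\sqrt\omega$ covers a full period. So, for some $\omega$ in this range, $\Re K(\sigma+i\omega)\ge\frac12|c_+|(R/2)^\gamma\ge1+\sigma$. Thus $\Lambda(R)\ge R^{\gamma/2}$ for large $R$, and \eqref{O} fails. The conclusion follows from Theorem \ref{main}.
\end{proof}

\section{Concluding remarks}

For linear memory with a scalar kernel $k\in L^p$, $p>1$, the well-posedness theory of \cite{BHT,V} extends exactly as far as \eqref{O} allows. Integrability of the Volterra kernel is not the dividing line. The kernels $\dot k(t)=-1/t$ and $\dot k(t)=t^{-3/2}\sin(1/t)$ are admissible, while $-t^{-1-\epsilon}$ and $t^{-3/2-\epsilon}\sin(1/t)$ are not, for any $0<\epsilon<1/2$.

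Three questions are not answered here. Our fixed convex set has dimension six, and we do not know the smallest dimension in which a fixed convex set detects every failure of \eqref{O}. We also do not know whether, for a general kernel, the condition on the functions $\Lambda_L$ is necessary for uniqueness over all Lipschitz maps $G$. Finally, the high-frequency estimate in Theorem \ref{Gron} uses $p>1$, so the criterion for merely integrable $k$ remains to be found.

\end{document}
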